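# Exactly Optimal Weighted Age of Information based Scheduling for Large Population Games with Finitely Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the networked game of Aggarwal, Zaman, Bastopcu and Başar, in which a Base Station (BS) updates at most $R_d=\alpha N$ of $N$ linear agents per slot, over an error-free link, to minimize a weighted age of information (WAoI). The agents belong to a fixed finite set of types with convergent proportions. That work bounds the optimality gap by $\mathcal O(1/\sqrt N)$ under a restriction on the instability of the plants. We remove the restriction and close the gap. First, we give an explicit periodic schedule that attains the relaxed lower bound exactly for all large $N$, provided $\alpha$ avoids an explicit sequence of critical ratios tending to zero. With at most two types, it does so for every $N$ and $R_d$. Next, for every fixed $\alpha$, we compute an exactly optimal schedule in a number of operations polynomial in $N$. At a critical ratio, if every type has a positive limiting share, the optimum exceeds the relaxed bound by $\beta/N+\mathcal O(1/N^2)$, where $\beta$ takes finitely many values. In one three-type instance the excess is exactly $5/(12N)$, so an exponential rate stated in later work cannot hold for all instances. Finally, for controllable and observable plants, we give decentralized control policies that form an $\mathcal O(1/N)$–Nash equilibrium under the optimal schedule.

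## I. Introduction

Vehicle fleets, sensor fields and other large networked control systems close many feedback loops over one wireless medium. Only some of the controllers can receive a measurement in each slot, and the others must act on predictions whose quality decays with time. The rule that divides the bandwidth therefore determines how well the whole population can be controlled.

In this paper, we consider the model of Aggarwal, Zaman, Bastopcu and Başar [1]. A population of $N$ agents plays a consensus game, while a BS chooses at most $R_d$ of them to update in each slot so as to minimize the WAoI. The BS faces a restless bandit problem, for which one usually settles for asymptotic optimality. We show that, with finitely many types as in [1], the problem can be solved exactly.

**Related Literature:** The standard benchmark is Whittle's relaxation [3], which imposes the bandwidth limit only on average. The main scheduling result of [1], its Theorem 2, bounds the distance to this benchmark by $\mathcal O(1/\sqrt N)$ when $\alpha=R_d/N$ is fixed and $0<\|A(\theta)\|_F<(1-\alpha)^{-1/2}$ for every type $\theta$. The sequel [2] adds erasures, removes the norm condition for error-free links, and states that maximum-age-first tie-breaking approaches the relaxed cost exponentially fast for every fixed $\alpha$ [2, Theorem 2]. Section VI gives an instance in which no policy does so.

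Asymptotic optimality of Whittle's index policy for truncated linear ages is shown in [4] under a recurrence assumption. For general finite-state arms, exponentially small gaps are known under aperiodicity, non-degeneracy, and either a global attractor condition [5] or local stability [6]. Similar hypotheses give $\mathcal O(1/N)$ for weakly coupled Markov decision processes [7]. These results are approximate and exclude degenerate budgets. Our non-critical ratios correspond to their non-degeneracy, and our pivot type plays the role of their neutral state.

Explicit optimal schedules are known for two sources on one channel [8], [9]. For more sources, cyclic optima and finite-state reductions appear in [10]–[12], with state spaces that grow exponentially in the number of sources. We adapt that approach to counts of agents. We also use the balanced sequences of [13], which are combined with round-robin service in pinwheel scheduling [14]. Serving all classes but one regularly appears as a heuristic in [10]. Our treatment of critical ratios borrows Gomory's idea of dropping sign constraints and working modulo a lattice [15].

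**Contribution:** Our results concern an error-free link and a fixed finite set of types. None restricts the size of $A(\theta)$.

- We give an explicit schedule whose gap is **zero** for all large $N$ at every non-critical $\alpha$, and for all $N$ and $R_d$ if there are at most two types. Its gap is $\mathcal O(1/N)$ at every $\alpha$ (Theorem 1).
- For every fixed $\alpha$, critical or not, we compute an exactly optimal schedule in polynomially many operations in $N$ (Theorem 2).
- At critical ratios, with positive type shares, we determine the optimal cost up to $\mathcal O(1/N^2)$ from finitely many graphs that do not depend on $N$ (Theorem 3). The order $1/N$ of its distance to the relaxed bound is sharp (Proposition 2).
- For controllable and observable plants, we improve the Nash error $\mathcal O(1/\sqrt{\min_\theta N_\theta})$ of [1, Theorem 4] to $\mathcal O(1/N)$, with a modified control law and without the contraction assumption used there (Theorem 4). This part adapts ideas known for games without communication constraints [17], [18].

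**Organization:** Section II states the model. Section III rewrites the scheduling cost and solves the relaxation. Section IV treats the hard constraint, and Section V the consensus game. Section VI works out an example, and Section VII concludes.

**Notations:** We write $x^+=\max\{x,0\}$, $x^-=(-x)^+$ and $\|x\|_Q^2=x^\top Qx$. The mean of a periodic sequence $y$ is $\langle y\rangle$. A *window* is a set of consecutive slots. Empty sums are zero, and $C$ denotes a constant independent of $N$ whose value may change between lines.

## II. System Model and Problem Formulation

### A. Consensus Problem

Agent $i$ has a type $\theta_i$ in a fixed set $\Theta$ of $p$ types, and $N_\theta\ge1$ agents have type $\theta$. Its plant is
$$X^i[k+1]=A(\theta_i)X^i[k]+B(\theta_i)U^i[k]+W^i[k],\qquad X^i[k]\in\mathbb R^n .$$
The noise has zero mean and covariance $K_W(\theta_i)>0$. The initial state has mean $\nu_{\theta_i}$ and covariance $\Sigma_x$. All noise vectors and initial states are mutually independent.

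Let $\zeta^i[k]\in\{0,1\}$ indicate that the BS updates agent $i$ in slot $k$. The decoder of [1] outputs
$$Z^i[k]=\begin{cases}X^i[k],&\zeta^i[k]=1,\\ A(\theta_i)Z^i[k-1]+B(\theta_i)U^i[k-1],&\zeta^i[k]=0,\end{cases}$$
with $Z^i[0]=\nu_{\theta_i}$ if $\zeta^i[0]=0$. Given $Q(\theta)\ge0$ and $R(\theta)>0$, agent $i$ minimizes
$$J_i^N=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k=0}^{T-1}\Big(\Big\|X^i[k]-\frac1N\sum_{j=1}^NX^j[k]\Big\|^2_{Q(\theta_i)}+\|U^i[k]\|^2_{R(\theta_i)}\Big).$$
A *centralized* control policy may use the decoder outputs and past controls of all agents. A *decentralized* policy uses only the agent's own.

### B. Centralized Scheduling Problem

The age $\Delta^i[k]$ is $0$ if $\zeta^i[k]=1$, and $\Delta^i[k-1]+1$ otherwise. The initial ages are arbitrary finite numbers. By [1, Lemma 1], the WAoI of a type-$\theta$ agent of age $\Delta$ is
$$g_\theta(\Delta)=\Delta\, h_\theta(\Delta),\qquad h_\theta(\Delta)=\sum_{l=0}^{\Delta-1}tr\big((A(\theta)^l)^\top A(\theta)^lK_W(\theta)\big).$$
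The following are Problems 2 and 3 of [1]. Policies may be randomized and history dependent.

**Problem 1 (Hard constraint).** For an integer $1\le R_d<N$, minimize
$$J^S(\gamma)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{k=0}^{T-1}\sum_{i=1}^Ng_{\theta_i}(\Delta^i[k])$$
subject to $\sum_i\zeta^i[k]\le R_d$ for all $k$. Denote the optimal value by $J^*$.

**Problem 2 (Relaxation).** Minimize $J^S(\gamma)$ subject to $\limsup_T\frac1T\mathbb E\sum_{k<T}\sum_i\zeta^i[k]\le R_d$. Denote the optimal value by $J_R$, so that $J_R\le J^*$.

Asymptotic statements use the scaling of [1].

**Assumption 1.** The ratio $\alpha=R_d/N\in(0,1)$ is fixed, and $|N_\theta/N-\mathbb P(\theta)|=\mathcal O(1/N)$ for a distribution $\mathbb P$ on $\Theta$.

## III. Centralized Scheduling Problem Analysis

We first express the cost through the number of updates that each type receives. Since $h_\theta$ is non-decreasing, for $\ell\ge1$ we have
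$$w_\theta(\ell):=g_\theta(\ell)-g_\theta(\ell-1)\ge h_\theta(\ell)\ge w_0:=\min_\theta tr\,K_W(\theta)>0. \tag{1}$$
Sections III and IV use only (1) and $g_\theta(0)=0$.

An *allocation* is a periodic sequence $u[k]=(u_\theta[k])_{\theta\in\Theta}$ of non-negative integer vectors. It is *feasible* if $\sum_\theta u_\theta[k]=R_d$ for all $k$. The policy $\gamma_u$ arranges each type in a cyclic order and, in slot $k$, updates the next $\min\{u_\theta[k],N_\theta\}$ agents of type $\theta$. Define
$$S^\ell_\theta[k]=\sum_{l=0}^{\ell-1}u_\theta[k-l],\qquad \mathcal C(u)=\sum_\theta\sum_{\ell\ge1}w_\theta(\ell)\big\langle (N_\theta-S_\theta^\ell)^+\big\rangle. \tag{2}$$

**Lemma 1.**

(i) Under any policy, let $u_\theta[k]$ count the updates of type $\theta$ in slot $k$. For $k\ge\ell-1$, at least $(N_\theta-S^\ell_\theta[k])^+$ agents of type $\theta$ have age at least $\ell$ in slot $k$.

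(ii) If $u$ is an allocation with $\langle u_\theta\rangle>0$ for all $\theta$, then $NJ^S(\gamma_u)=\mathcal C(u)$.

*Proof.* An agent has age at least $\ell$ exactly when it was not updated in the last $\ell$ slots. At most $S_\theta^\ell[k]$ agents of type $\theta$ were updated in those slots, which gives (i). Cyclic service updates no agent twice before it has updated all of them, so the count in (i) is exact under $\gamma_u$. The ages under $\gamma_u$ are bounded, and (ii) follows from $g_\theta(\Delta)=\sum_\ell w_\theta(\ell)\mathbb I\{\Delta\ge\ell\}$. ∎

Next, we solve Problem 2. Put
$$f_\theta(r)=\sum_{\ell\ge1}w_\theta(\ell)(N_\theta-\ell r)^+,\qquad \lambda_\theta(d)=\sum_{\ell=1}^d\ell\, w_\theta(\ell).$$
The function $f_\theta$ is convex. It has slope $-\lambda_\theta(d)$ on $[N_\theta/(d+1),N_\theta/d]$ and vanishes for $r\ge N_\theta$. The numbers $\lambda_\theta(d)$ are the Whittle indices of [8], and they increase strictly to infinity.

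List the distinct values of $\lambda_\theta(d)$, over $\theta\in\Theta$ and $d\ge0$, as $0=\mu_0<\mu_1<\cdots$. Let $d^j_\theta=\min\{d:\lambda_\theta(d)>\mu_j\}$, so that
$$\lambda_\theta(d_\theta^j-1)\le\mu_j<\mu_{j+1}\le\lambda_\theta(d^j_\theta). \tag{3}$$
We say that $\theta$ *switches at $j$* if the last inequality is an equality. Then $d_\theta^{j+1}=d_\theta^j+1$, and otherwise $d_\theta^{j+1}=d_\theta^j$. Define
$$\rho_j=\sum_\theta\frac{N_\theta}{d^j_\theta},\qquad \alpha_j=\sum_\theta\frac{\mathbb P(\theta)}{d_\theta^j},\qquad F_j=\sum_\theta f_\theta\Big(\frac{N_\theta}{d_\theta^j}\Big).$$

**Definition 1.** The numbers $1=\alpha_0\ge\alpha_1\ge\cdots$ are the *critical ratios*. They tend to zero, so only finitely many exceed any given positive number.

Let $j$ satisfy $\rho_{j+1}<R_d\le\rho_j$, and set
$$\vartheta=\frac{\rho_j-R_d}{\rho_j-\rho_{j+1}},\qquad r_\theta=(1-\vartheta)\frac{N_\theta}{d_\theta^j}+\vartheta\frac{N_\theta}{d_\theta^{j+1}}. \tag{4}$$
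These rates are positive rational numbers with sum $R_d$.

**Proposition 1.** We have
$$NJ_R=\sum_\theta f_\theta(r_\theta)=F_j+\mu_{j+1}(\rho_j-R_d)=F_{j+1}-\mu_{j+1}(R_d-\rho_{j+1}).$$
Moreover, type $\theta$ contributes exactly $f_\theta(r_\theta)$ to (2) under the balanced sequence
$$u_\theta[k]=\lfloor (k+1)r_\theta\rfloor-\lfloor kr_\theta\rfloor. \tag{5}$$

*Proof.* Take a policy admissible for Problem 2. Along a subsequence of horizons, its expected update rates converge to some $(\bar r_\theta)$ with $\sum_\theta\bar r_\theta\le R_d$. Apply Lemma 1(i) and Jensen's inequality to the terms $\ell\le\ell_0$, pass to the limit along the subsequence, and let $\ell_0\to\infty$. This gives $NJ^S\ge\sum_\theta f_\theta(\bar r_\theta)$.

By (3), $r_\theta$ minimizes $f_\theta(r)+\mu_{j+1}r$ over $r\ge0$. Summing over $\theta$ and using $\sum\bar r_\theta\le\sum r_\theta$ gives $\sum f_\theta(\bar r_\theta)\ge\sum f_\theta(r_\theta)$.

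Under (5), $S_\theta^\ell[k]\in\{\lfloor\ell r_\theta\rfloor,\lceil\ell r_\theta\rceil\}$. Since $N_\theta$ is an integer, $N_\theta-S_\theta^\ell[k]$ cannot take both positive and negative values. Hence $\langle(N_\theta-S_\theta^\ell)^+\rangle=(N_\theta-\ell r_\theta)^+$, and using (5) for every type attains the lower bound. The last two expressions for $NJ_R$ follow because each switching type has slope $-\mu_{j+1}$ between its two rates in (4). ∎

## IV. Scheduling under the Hard Bandwidth Constraint

### A. An Explicit Policy

The sequences (5) use $R_d$ updates per slot only on average. We let one *pivot* type $c$ absorb their fluctuations. Define $u^\circ_\theta$ by (5) for $\theta\ne c$, and put
$$u_c^\circ[k]=R_d-\sum_{\theta\ne c}u^\circ_\theta[k],\qquad \gamma^\circ=\gamma_{u^\circ}.$$
Write $\kappa=(p-2)^+$ and $d=d_c^j$, and define the margins
$$x_1=N_c-d\,r_c\ge0,\qquad x_2=(d+1)r_c-N_c\ge0.$$

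**Theorem 1.** If $r_c\ge\kappa$, then $u^\circ$ is feasible and
$$0\le J^S(\gamma^\circ)-J_R\le\frac{w_c(d)\,(\kappa-\lfloor x_1\rfloor)^++w_c(d+1)\,(\kappa-\lfloor x_2\rfloor)^+}{N}. \tag{6}$$
In particular, with a suitable pivot, the following hold.

(i) If $p\le2$, then $J^S(\gamma^\circ)=J^*=J_R$ for every $N$ and $R_d$.

(ii) Under Assumption 1, if $\alpha$ is not critical, then $J^S(\gamma^\circ)=J^*=J_R$ for all sufficiently large $N$.

(iii) Under Assumption 1, $J^S(\gamma^\circ)-J_R=\mathcal O(1/N)$ for every $\alpha$.

*Proof.* For each $\theta\neq c$ we have $|S^\ell_\theta[k]-\ell r_\theta|<1$. The deviations of all types sum to zero, so
$$|S_c^\ell[k]-\ell r_c|<\kappa+1\quad\text{for all }k,\ell. \tag{7}$$
Taking $\ell=1$ gives $u_c^\circ[k]>-1$, which proves feasibility.

By Proposition 1, only the pivot can contribute to the gap. Fix $\ell$, and put $y[k]=N_c-S_c^\ell[k]$ and $\bar y=\langle y\rangle=N_c-\ell r_c$. If $\bar y\le0$, then (7) and integrality give $y[k]\le\kappa-\lfloor|\bar y|\rfloor$. If $\bar y\ge0$, the same bound holds for $-y[k]$, and $\langle y^+\rangle-\bar y=\langle y^-\rangle$. In both cases,
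$$\langle y^+\rangle-\bar y^+\le(\kappa-\lfloor|\bar y|\rfloor)^+.$$
For $\ell\notin\{d,d+1\}$ we have $|\bar y|\ge r_c\ge\kappa$, so the right side vanishes. For $\ell=d$ and $\ell=d+1$, the value of $|\bar y|$ is $x_1$ and $x_2$, respectively. Multiplying by $w_c(\ell)$ and summing proves (6).

Part (i) is the case $\kappa=0$. For (ii), let $\alpha_{j+1}<\alpha<\alpha_j$. For large $N$ this $j$ is the index in (4), and $\vartheta$ converges to a point of $(0,1)$. Since $\alpha_{j+1}<\alpha_j$, some type $c$ with $\mathbb P(c)>0$ switches at $j$. With this pivot,
$$x_1=\frac{\vartheta N_c}{d+1}\to\infty,\qquad x_2=\frac{(1-\vartheta)N_c}{d}\to\infty,\qquad r_c=x_1+x_2.$$
Hence $u^\circ$ is feasible and the bound (6) is zero as soon as $\min\{x_1,x_2\}\ge\kappa$.

For (iii), take any $c$ with $\mathbb P(c)>0$. The index $j$ in (4) stays bounded, because $\rho_i/N\to\alpha_i$ for each $i$ and $\alpha_i<\alpha$ for some $i$. Thus $d$ is bounded, $r_c\to\infty$, and (6) applies. ∎

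**Remark 1.** Once the rates (4) are known, the BS needs $p$ pointers and $\mathcal O(p)$ arithmetic operations per slot to determine whom to update. It does not have to track any ages.

### B. An Optimal Policy for Every Bandwidth

At critical ratios the relaxed bound may be unattainable, so we now compute $J^*$ itself. Let $D_0=\lfloor2N/R_d\rfloor+1$. Let $a$ be the least positive integer with $a^2w_0>\max_\theta\lambda_\theta(D_0)$, and put $D=D_0+2a$. Note that $D$ depends only on the types and on $R_d/N$.

**Theorem 2.** For every $N$ and $R_d$, there is a feasible allocation $u^*$ such that $J^S(\gamma_{u^*})=J^*$ and every agent is updated in every window of $D$ slots. It is a minimum mean cycle of a graph with at most $(R_d+1)^{(p-1)D}$ vertices. For fixed types and fixed $\alpha$, it can therefore be computed in polynomially many arithmetic operations in $N$.

*Proof.* Take as vertices the strings of $D$ non-negative integer vectors, each with coordinate sum $R_d$. An edge drops the first vector and appends a new one. The cost of a vertex is
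$$\sum_\theta\sum_{\ell\le D}w_\theta(\ell)(N_\theta-S_\theta^\ell)^+,$$
where the windows end at its last vector. Let $\mathcal C_D\ge0$ be the least mean cost of a cycle, and let $u^*$ be the allocation given by a minimizing cycle.

Consider a sample path of any policy admissible for Problem 1. Increase its counts, if necessary, until they sum to $R_d$ in each slot. This gives a walk whose costs bound the true costs from below, by Lemma 1(i). A walk decomposes into cycles and one simple path, so $NJ^*\ge\mathcal C_D$.

We claim that $u^*$ satisfies $S^D_\theta[k]\ge N_\theta$ for all $\theta$ and $k$. Suppose that type $\theta$ receives fewer than $N_\theta$ updates in a window $I$ of length $D$. Let $I_0$ consist of the middle $D_0$ slots of $I$. Since $D_0R_d>2N$, some type $\theta'\ne\theta$ receives at least $2N_{\theta'}+1$ updates in $I_0$. Let $k'$ be the slot containing the $(N_{\theta'}+1)$-th of these. Choose a period $P>2D$ of $u^*$, and transfer one update from $\theta'$ to $\theta$ in each slot congruent to $k'$ modulo $P$. Each window of length at most $D$ contains at most one changed slot. The cost per period changes as follows.

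- A window containing both $k'$ and an endpoint of $I_0$ held at least $N_{\theta'}+1$ updates of type $\theta'$, so it still costs that type nothing. The other windows through $k'$ lie in $I_0$, and at most $\ell$ of them have length $\ell$. The cost of $\theta'$ therefore rises by at most $\lambda_{\theta'}(D_0)$.
- At least $a^2$ windows inside $I$ contain $k'$. Each held fewer than $N_\theta$ updates of type $\theta$, so the cost of $\theta$ falls by at least $a^2w_0$.

The total cost decreases, contradicting the minimality of $u^*$. This proves the claim.

The terms $\ell\ge D$ of (2) thus vanish for $u^*$, and Lemma 1(ii) gives $NJ^S(\gamma_{u^*})=\mathcal C_D\le NJ^*$. Finally, Karp's algorithm [16] finds a minimum mean cycle of a graph $(V,E)$ in $\mathcal O(|V||E|)$ operations. ∎

### C. The Optimal Cost at Critical Ratios

The graph in Theorem 2 grows with $N$, and the degree of the polynomial can be large. We now replace it by a graph that does not grow. Suppose that Assumption 1 holds with $\alpha=\alpha_j$ and $\mathbb P(\theta)>0$ for all $\theta$. Abbreviate $d_\theta=d_\theta^j$, and write
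$$N_\theta=d_\theta q_\theta+m_\theta\quad(0\le m_\theta<d_\theta),\qquad R'=R_d-\sum_\theta q_\theta,$$
$$\delta=R_d-\rho_j=R'-\sum_\theta\frac{m_\theta}{d_\theta}.$$
Assumption 1 gives $\delta=\mathcal O(1)$. Hence the *residue* $\sigma_N=((m_\theta)_\theta,R')$ takes finitely many values.

Let $\mu^\circ=\mu_j$ if $\delta\ge0$, and $\mu^\circ=\mu_{j+1}$ otherwise. For large $N$, Proposition 1 gives
$$NJ_R=F_j-\mu^\circ\delta. \tag{8}$$
We call $s_\theta[k]=S_\theta^{d_\theta}[k]-N_\theta$ the *defect* of type $\theta$. For a real number $\mu$, define
$$\phi^\mu_\theta(s)=\frac{(\mu-\lambda_\theta(d_\theta-1))\,s^++(\lambda_\theta(d_\theta)-\mu)\,s^-}{d_\theta}.$$

**Lemma 2.** For every feasible allocation $u$ and every $\mu$,
$$\mathcal C(u)\ge F_j-\mu\delta+\sum_\theta\langle\phi_\theta^\mu(s_\theta)\rangle.$$
Equality holds if $S_\theta^{d_\theta-1}[k]\le N_\theta\le S_\theta^{d_\theta+1}[k]$ for all $\theta$ and $k$.

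*Proof.* In (2), use $y^+\ge y$ for $\ell<d_\theta$ and $y^+\ge0$ for $\ell>d_\theta$. Both are equalities under the stated condition. Since $\langle u_\theta\rangle=(N_\theta+\langle s_\theta\rangle)/d_\theta$, the resulting bound for type $\theta$ is
$$f_\theta(N_\theta/d_\theta)-\frac{\lambda_\theta(d_\theta-1)}{d_\theta}\langle s_\theta\rangle+w_\theta(d_\theta)\langle s_\theta^-\rangle .$$
As $d\,w_\theta(d)=\lambda_\theta(d)-\lambda_\theta(d-1)$, this equals $f_\theta(N_\theta/d_\theta)+\langle\phi^\mu_\theta(s_\theta)\rangle-\mu\langle s_\theta\rangle/d_\theta$. Summing over $\theta$ and using $\sum_\theta\langle s_\theta\rangle/d_\theta=\delta$ completes the proof. ∎

Fix $\mu\in(\mu_j,\mu_{j+1})$. By (3), both coefficients in every $\phi_\theta^\mu$ are positive. In terms of the *offsets* $v_\theta[k]=u_\theta[k]-q_\theta$, we have
$$\sum_\theta v_\theta[k]=R',\qquad s_\theta[k]=\sum_{l=0}^{d_\theta-1}v_\theta[k-l]-m_\theta. \tag{9}$$
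These relations involve $N$ only through $\sigma_N$. From now on, an offset vector is any integer vector with coordinate sum $R'$, with no sign restriction.

Let $M$ be the least common multiple of the $d_\theta$. Let $\Lambda$ be the lattice of integer sequences $z=(z_\theta[k])$ such that $\sum_\theta z_\theta[k]=0$ for all $k$, and each $z_\theta$ is $d_\theta$-periodic with mean zero. The lattice is invariant under time shifts. Adding one of its elements to $v$ changes neither the sums nor the defects in (9).

A *block* is a string of $M$ offset vectors. Its cost $\chi$ is the sum over $\theta$ of the average of $\phi^\mu_\theta(s_\theta)$ over the windows of length $d_\theta$ inside the block. Let $\mathcal G$ be the graph whose vertices are blocks modulo $\Lambda$. It has an edge $x\to y$ if some string of $M+1$ offset vectors begins with a representative of $x$ and ends with one of $y$.

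Every walk in $\mathcal G$ lifts to an offset sequence: at each step, add an element of $\Lambda$ to the string defining the edge so that it agrees with the current block. A closed walk, repeated indefinitely, lifts to a sequence with periodic defects, and its mean cost is $\sum_\theta\langle\phi_\theta^\mu(s_\theta)\rangle$. The offsets themselves need not be periodic.

**Lemma 3.** Every vertex $x$ has a representative with entries at most $C(1+\chi(x))$ in absolute value. The infimum $b$ of the mean costs of closed walks in $\mathcal G$ is attained by a cycle in a finite subgraph $\{\chi\le\bar\chi\}$, where $\bar\chi$ depends on $N$ only through $\sigma_N$.

*Proof.* Consider the linear map on $\mathbb R^{pM}$ that returns the sum over types in each slot, and the sum of type $\theta$ over each window of length $d_\theta$. The image of a block $x$ has norm at most $C(1+\chi(x))$. Hence $x$ is within $C(1+\chi(x))$ of the kernel.

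The kernel is defined by integer equations, so each of its points is within a bounded distance of an integer point of the kernel. In such an integer point, component $\theta$ is $d_\theta$-periodic with mean zero. Its periodic extension lies in $\Lambda$, because the sum over types is $M$-periodic and vanishes on $M$ consecutive slots. This proves the first claim, and shows that every sublevel set of $\chi$ is finite.

Concatenating small representatives joins any two vertices $x,y$ by a walk of $M$ edges whose inner vertices cost at most $C_0(1+\chi(x)+\chi(y))$, for a constant $C_0$. In particular, a closed walk exists. Let $b_0$ be its mean cost, and put $\bar\chi=b_0+MC_0(1+2b_0)$.

Take any closed walk with mean $b'\le b_0$. It visits $\{\chi\le b_0\}$, and we cut it into pieces at these visits. Every inner vertex of a piece has $\chi-b'>0$. If a piece leaves $\{\chi\le\bar\chi\}$, the sum of $\chi-b'$ over its inner vertices exceeds $MC_0(1+2b_0)$. Replacing the piece by the connecting walk above lowers this sum. After all such replacements, the closed walk lies in $\{\chi\le\bar\chi\}$ and has mean at most $b'$. In this finite graph, the least mean is attained by a cycle. ∎

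Define $\beta(\sigma_N)=b-(\mu-\mu^\circ)\delta$.

**Theorem 3.** Suppose that Assumption 1 holds, $\alpha$ is critical, and $\mathbb P(\theta)>0$ for all $\theta$. Then $\beta(\sigma_N)\ge0$. For all large $N$, the cycle of Lemma 3 yields a feasible allocation $u$ with
$$J_R+\frac{\beta(\sigma_N)}N\le J^*\le J^S(\gamma_u)\le J_R+\frac{\beta(\sigma_N)}N+\frac C{N^2}.$$
The term $C/N^2$ can be dropped in either of the following cases:

(a) the periods $d_\theta$ are pairwise coprime;

(b) $\beta(\sigma_N)=0$, and no two types share a positive index value.

*Proof.* **Step 1 (lower bound).** The offsets of the optimal allocation in Theorem 2 form a closed walk in $\mathcal G$. Lemma 2 and (8) give $NJ^*\ge F_j-\mu\delta+b=NJ_R+\beta$.

**Step 2 (lifting).** Lift the optimal cycle to offsets $v[k]$, $k\ge0$. Their defects are periodic, and $v_\theta[k]-v_\theta[k-d_\theta]=s_\theta[k]-s_\theta[k-1]$. Hence $|v_\theta[k]|\le C(1+k)$.

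Tiling a block by windows of length $d_\theta$ gives $\sum_\theta\sum_{l=0}^{M/d_\theta-1}s_\theta[k-ld_\theta]=M\delta$. Thus $\sum_\theta\langle s_\theta\rangle/d_\theta=\delta$. Since $\phi^\mu_\theta(s)-\phi_\theta^{\mu^\circ}(s)=(\mu-\mu^\circ)s/d_\theta$, we obtain from (3)
$$\beta=\sum_\theta\langle\phi_\theta^{\mu^\circ}(s_\theta)\rangle\ge0. \tag{10}$$

**Step 3 (cancelling the drift).** Let $L>M$ with $L\equiv1\pmod M$. The cycle has finitely many vertices, so by Lemma 3 there is $z\in\Lambda$ with $|v_\theta[k]-z_\theta[k]|\le C$ for $L-M\le k<L$. Here and below, $C$ is independent of $L$. Since $z$ is $M$-periodic, $|z_\theta[k]|\le CL$ for all $k$. For $i\ge0$, define
$$z^{(i)}[k]=\sum_{l=0}^{i-1}z[k-lL],\qquad \tilde v[k]=v[k-iL]+z^{(i)}[k]\quad\text{for } iL\le k<(i+1)L.$$
We have $z[k-lL]=z[k-l]$, and any $M$ consecutive shifts of $z$ sum to zero. Therefore $z^{(i+M)}=z^{(i)}$. It follows that $\tilde v$ is an $ML$-periodic offset sequence with entries at most $CL$ in absolute value.

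A window inside one segment of length $L$ has the same defect as the corresponding window of $v$. On the $M$ slots on each side of a junction $iL$, the difference $\tilde v-z^{(i)}$ is bounded by $C$. Windows crossing a junction thus have bounded defects, and each type has fewer than $M$ of them per junction. The defects $\tilde s$ of $\tilde v$ therefore satisfy
$$\sum_\theta\langle\phi_\theta^\mu(\tilde s_\theta)\rangle\le b+C/L.$$

**Step 4 (restoring feasibility).** Every $q_\theta$ grows linearly in $N$. We can therefore choose $L$ of order $N$ such that $(d_\theta+1)\max_k|\tilde v_\theta[k]|+d_\theta\le q_\theta$ for all $\theta$. Then $u=q+\tilde v$ is feasible and satisfies the equality condition of Lemma 2. Hence $NJ^S(\gamma_u)\le NJ_R+\beta+C/N$.

**Step 5 (exact cases).** It suffices to show that $v$ is periodic, since Step 4 then applies to $v$ itself with no loss.

In case (a), take $z\in\Lambda$ and average the identity $\sum_{\theta'}z_{\theta'}=0$ over the slots $k+d_\theta\mathbb Z$. Every component other than $\theta$ averages to zero, so $z_\theta[k]=0$. Thus $\Lambda=\{0\}$, and $v$ is periodic.

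In case (b), both coefficients in $\phi_\theta^{\mu^\circ}$ are positive for all types but one. By (10), those types have zero defects and hence periodic offsets. The remaining type is periodic by (9). ∎

## V. $N$ Agent Consensus Problem

We now fix the optimal schedule $\gamma_{u^*}$ of Theorem 2 and turn to the agents. Put $\eta=1-1/N$, and suppress the type argument. Let $K$ be the stabilizing solution of
$$K=A^\top KA-A^\top KB\,\Pi+\eta^2Q,\qquad \Pi=(R+B^\top KB)^{-1}B^\top KA.$$
For games without communication constraints, $\mathcal O(1/N)$–Nash policies appear in [17] and exact decentralized equilibria in [18]. Both conclusions carry over because our schedule is deterministic and has bounded ages.

**Theorem 4.** Let $\alpha$ be fixed. Suppose that $(A(\theta),B(\theta))$ is controllable and $(A(\theta),\sqrt{Q(\theta)})$ is observable for every $\theta$. Under $\gamma_{u^*}$, the policies $U^i[k]=-\Pi(\theta_i)Z^i[k]$ form an exact Nash equilibrium against decentralized deviations. Against centralized deviations, they form an $\epsilon$–Nash equilibrium with $\epsilon=\mathcal O(1/N)$.

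*Proof.* **Step 1 (reduction).** With $e^j=X^j-Z^j$, we have
$$Z^j[k+1]=AZ^j[k]+BU^j[k]+\omega^j[k],\qquad \omega^j[k]=\zeta^j[k+1]\big(Ae^j[k]+W^j[k]\big).$$
The vectors $e^j[k]$ and $\omega^j[k]$ involve only noise not yet revealed by an update, together with the centered initial state before the first update. They are centered, unaffected by the controls, and independent of the centralized history at time $k$. Their covariances are bounded uniformly in $N$, because $D$ is fixed.

Fix agent $i$, let the others follow the stated policies, and put $Y=\frac1N\sum_{j\ne i}Z^j$. Up to a term independent of its policy, the expected stage cost of agent $i$ is
$$\mathbb E\big(\|\eta Z^i-Y\|_Q^2+\|U^i\|_R^2\big).$$
The matrices $H=A-B\Pi$ are exponentially stable, uniformly over $\eta\in[1/2,1]$ by continuity. Since the $Z^j$, $j\ne i$, are independent,
$$\sum_k\|\mathbb EY[k]\|^2\le C,\qquad \mathbb E\|Y[k]\|^2\le\|\mathbb EY[k]\|^2+C/N. \tag{11}$$
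If nobody deviates, periodicity of the schedule implies that the average cost converges.

**Step 2 (deviations).** Consider a deviation $U$ with finite cost and decoder state $Z$. Let $Z^*$ be the decoder state without the deviation. Put $y=U+\Pi Z$ and $\xi=Z-Z^*$. Then $\xi[0]=0$ and $\xi[k+1]=H\xi[k]+By[k]$, so
$$\sum_{k<T}\|\xi[k]\|^2\le C\sum_{k<T}\|y[k]\|^2.$$
Completing squares with the Riccati equation, the deviation changes the expected total cost over $T$ slots by
$$\Gamma_T=\sum_{k<T}\mathbb E\Big(\|y[k]\|^2_{R+B^\top KB}-2\eta\,\xi[k]^\top QY[k]\Big)-\mathbb E\|Z[T]\|_K^2+\mathbb E\|Z^*[T]\|_K^2.$$
Since $R>0$, Young's inequality gives
$$\Gamma_T\ge-C\sum_{k<T}\mathbb E\|Y[k]\|^2-\mathbb E\|Z[T]\|^2_K. \tag{12}$$
By observability,
$$\mathbb E\|Z[k]\|^2\le C+C\sum_{l=k}^{k+n-1}\mathbb E\big(\|Z[l]\|_Q^2+\|U[l]\|^2\big).$$
The deviation has finite cost and $\mathbb E\|Y[k]\|^2$ is bounded, so $\sum_{k<T}\mathbb E\|Z[k]\|^2=\mathcal O(T)$. Hence $\mathbb E\|Z[T]\|^2$ is bounded along a subsequence. Dividing (12) by $T$ along it and using (11), we see that the deviation gains at most $C/N$.

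For a decentralized deviation, $\xi$ is independent of $Y$. We may then replace $Y$ by $\mathbb EY$ in $\Gamma_T$ and in (12), and (11) shows that nothing is gained. ∎

## VI. Numerical Example

All values in this section are exact. Take three scalar types with $A=1$ and $K_W=12,3,1$, so that $g_\theta(\Delta)=K_W(\theta)\Delta^2$. For an integer $t\ge1$, let
$$(N_1,N_2,N_3)=(t+1,\,2t+1,\,3t+2),\qquad N=6t+4.$$
The indices $\lambda_\theta(1),\lambda_\theta(2),\lambda_\theta(3)$ equal $K_W(\theta)$ times $1,7,22$. Hence $(\mu_1,\dots,\mu_4)=(1,3,7,12)$, and
$$d^3=(1,2,3),\qquad \rho_3=3t+\tfrac{13}6,\qquad \rho_4=\tfrac52t+\tfrac53,\qquad F_3=8t+\tfrac{29}6.$$
The limiting shares are $(1/6,1/3,1/2)$, so $\alpha_3=1/2$ is critical.

**Proposition 2.** For $R_d=N/2=3t+2$ and every $t\ge1$,
$$J^*-J_R=\frac5{12N}.$$

*Proof.* Here $\delta=-1/6$ and $NJ_R=F_3-12\delta$. We apply Lemma 2 with $\mu=12$, for which
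$$\phi_1(s)=12s^+,\qquad\phi_2(s)=\tfrac92|s|,\qquad\phi_3(s)=\tfrac53s^++\tfrac{10}3s^-.$$
For a feasible allocation, call a window of length $d_\theta$ *bad* for type $\theta$ if $\phi_\theta(s_\theta)>0$. Let $\pi_\theta$ be the frequency of such windows.

Suppose that six consecutive slots contain no bad window. On these slots, $u_2$ is 2-periodic with period sum $2t+1$, and $u_3$ is 3-periodic with period sum $3t+2$. Thus $u_2\le t$ on one residue class modulo 2, and $u_3\le t$ on one residue class modulo 3. Some slot lies in both classes. There $u_1\ge t+2>N_1$, so that slot is bad for type 1, a contradiction.

Six slots contain six, five and four windows of lengths one, two and three, respectively. Averaging gives $6\pi_1+5\pi_2+4\pi_3\ge1$, and so
$$\sum_\theta\langle\phi_\theta(s_\theta)\rangle\ge12\pi_1+\tfrac92\pi_2+\tfrac53\pi_3\ge\tfrac5{12}(6\pi_1+5\pi_2+4\pi_3)\ge\tfrac5{12}.$$
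By Theorem 2 and Lemma 2, $N(J^*-J_R)\ge5/12$.

Conversely, consider the 4-periodic allocation
$$u_1=t+(1,1,0,1),\qquad u_2=t+(1,0,1,0),\qquad u_3=t+(0,1,1,1).$$
It is feasible and satisfies the equality condition of Lemma 2. It has one bad window per period, with $s_3=1$. Its total excess cost is therefore $\frac14\cdot\frac53=\frac5{12}$. ∎

**Remark 2.** This family satisfies the scheduling hypotheses of both [1] and [2], the latter with erasure probability zero. Thus no policy approaches the relaxed optimum faster than $1/N$ on all instances, and [2, Theorem 2] cannot hold in the generality stated. In particular, the order in Theorem 1(iii) is the best possible.

For illustration, take $t=16$, so that $N=100$. With type 1 as the pivot, we have $\kappa=1$, $x_1=\rho_3-R_d$ and $x_2=2(R_d-\rho_4)$. Theorem 1 gives $J^S(\gamma^\circ)=J^*=J_R$ for each of $R_d=43,\dots,49$. At $R_d=50$, Proposition 2 gives $J^*-J_R=1/240$.

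## VII. Conclusion

We have solved the WAoI scheduling problem of [1] for a fixed finite set of types, with no restriction on the instability of the plants. At non-critical bandwidth ratios, an explicit periodic policy attains the relaxed bound for all large $N$. At any fixed ratio, an optimal policy can be computed in polynomially many operations. At critical ratios with positive type shares, the optimum exceeds the relaxed bound by $\beta/N+\mathcal O(1/N^2)$, and $\beta$ can be positive. For controllable and observable plants, the optimal schedule also supports a decentralized $\mathcal O(1/N)$–Nash equilibrium. We have not determined whether the $\mathcal O(1/N^2)$ remainder can be nonzero. Erasure channels, and a number of types that grows with $N$, are further directions.
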